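\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{algo}{Algorithm}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\nSG}{\operatorname{nSG}}
\newcommand{\PSGD}{\texttt{Gauss-PSGD}}
\newcommand{\ADA}{\texttt{Ada-DP-SPIDER}}

\title{A Short Proof of Second-Order Convergence in Private Stochastic Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Tao et al.\ that \PSGD, run with the private gradient estimator \ADA, outputs an $\alpha$-second-order stationary point of the population risk with $\alpha=\tilde O\big(n^{-1/3}+(\sqrt d/(n\epsilon))^{2/5}\big)$. We give a short proof in which the stochastic coupling analysis is replaced by a deterministic inequality. With step size $1/M$ and drift threshold $\alpha/\rho$, any batch that is large enough to track the gradient also has an accurate Hessian. The estimator then performs a perturbed power iteration, and one Gaussian coordinate suffices to leave a saddle point with high probability. The proof carries over to heterogeneous distributed data. Our tuning differs from the original one, and some change is necessary: we give an instance on which the original parameter values miss the stated rate.
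\end{abstract}

\section{Introduction}

A basic task in private learning is to optimize a smooth non-convex population risk from $n$ samples under differential privacy (DP)~\cite{dmns}. A small gradient does not exclude a saddle point, so the usual target is a second-order stationary point (SOSP). Tao et al.~\cite{tao} proposed a method for this task that uses only gradients, injects no noise beyond what privacy requires, and returns one point without a private selection step. Their main result~\cite[Theorem~2]{tao} is that it finds an $\alpha$-SOSP with
\begin{equation}\label{eq-rate}
\alpha=\tilde O\Big(\frac1{n^{1/3}}+\Big(\frac{\sqrt d}{n\epsilon}\Big)^{2/5}\Big).
\end{equation}

\noindent{\bf Limitations of the Existing Proof.}
The proof in~\cite{tao} couples two runs by reflecting the Gaussian noise at every step. It controls their difference by a probabilistic induction, using a martingale inequality with random variances. This gives escape with probability $1/8$, which is then amplified by repeated attempts. The argument also requires a step size of order $\sqrt\alpha$. Section~\ref{sec-gap} describes two gaps in its application to the private estimator.

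\noindent{\bf Our Contributions.}
We prove~\eqref{eq-rate} for the same method, retuned, under the same assumptions.

\noindent{\bf 1. A deterministic escape lemma:}
Suppose that a SPIDER update has error $\beta$ per unit of step length. With drift threshold $\kappa$, gradient accuracy $\alpha$ calls for $\beta\sqrt\kappa\ll\alpha$. For $\kappa=\alpha/\rho$ this reads $\beta\ll\sqrt{\rho\alpha}$, so the noise in \emph{each} update is weaker than the curvature we must detect. Noise terms then need not cancel, and the triangle inequality replaces the probabilistic induction (Lemma~\ref{le-sep}). At step size $1/M$, the sample cost of this choice is exactly~\eqref{eq-rate}.

\noindent{\bf 2. One trajectory and one descent inequality:}
A single escape attempt succeeds with high probability, so the method becomes plain descent with a stopping rule. One inequality (Lemma~\ref{le-energy}) bounds both the running time and the number of large batches. It replaces Lemmas~3, 4, 6 and~8 and Corollary~2 of~\cite{tao}.

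\noindent{\bf 3. The companion guarantees:}
The distributed theorem of~\cite{tao} follows by dividing variances by the number of clients (Theorem~\ref{th-dist}). We also give a short proof of the generic-oracle theorem (Theorem~\ref{th-generic}), although the main result no longer depends on it.

The main result is Theorem~\ref{th-main}. Its entire proof is in Appendices~\ref{app-facts}, \ref{app-energy} and~\ref{app-dp}. The only results quoted without proof are the Gaussian mechanism and the matrix Hoeffding inequality.

\section{Related Work}

\paragraph{Private Stochastic Optimization}
Arora et al.~\cite{arora} used SPIDER~\cite{spider} to find first-order stationary points privately. Ganesh et al.~\cite{ganesh} introduced the drift rule for refreshing the estimator. Liu and Talwar~\cite{lt} obtained the better privacy exponent $1/2$ with a different algorithm. It combines two gradient oracles, two Hessian oracles, adaptive batch sizes, the tree mechanism and a separate escape routine, and it produces a list containing an SOSP. The idea of escaping by a power iteration with step size $1/M$ and a Hessian accurate to $\sqrt{\rho\alpha}$ appears in their work. We observe that the SPIDER update already performs this iteration, so no Hessian has to be formed, tracked or privatized. Xu et al.~\cite{xu} state the exponent $1/2$ for a minimax method with normalized steps and an additional perturbation.

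\paragraph{Finding Second-Order Stationary Points}
Our escape argument follows the principle of Jin et al.~\cite{jin17} that the set of stuck initial conditions is thin in the direction of most negative curvature. The stochastic coupling in~\cite{tao} comes from~\cite{jin21}, and Lemma~\ref{le-energy} is a form of the ``improve or localize'' inequality used there. Stopping when the iterates remain in a ball, and escaping through the noise of a single step, both appear in Fang, Lin and Zhang~\cite{flz}. Variance-reduced methods with explicit perturbations were analyzed in~\cite{ge,li,chen}. The use of per-sample Hessian smoothness to compare two such runs goes back to~\cite{ge,li}.

\paragraph{Distributed Learning}
Private learning without a trusted server is studied in~\cite{lowy}, and private distributed gradient differences in~\cite{diff2}. We use the heterogeneous model and the distributed estimator of~\cite{tao}.

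\section{Limitations of the Existing Analysis}\label{sec-gap}

This section explains why we neither pass through a generic oracle nor keep the original tuning. Nothing in it is used later.

\subsection{Limitation 1: The Private Oracle Has Memory}

The escape analysis of~\cite{tao} treats the oracle errors as conditionally centered, with a fresh Gaussian of fixed variance at each step. \ADA\ does not have these properties. Its errors persist until the next refresh, its fresh Gaussian shrinks with the step length, and two coupled runs can refresh at different times. We therefore work directly with its recursion.

\subsection{Limitation 2: The Original Parameters Miss the Rate}

The proof of~\cite[Theorem~2]{tao} bounds $\alpha$ by a maximum of four terms, the last of order $(d\kappa/(n\epsilon)^2)^{1/7}$. The prescribed $\kappa$ is $\Omega(n^{-1/2})$, so this term exceeds~\eqref{eq-rate} when $n^{-11/12}\ll\sqrt d/(n\epsilon)\ll n^{-5/8}$. The following example, proved in Appendix~\ref{app-example}, shows that the algorithm itself is affected.

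\begin{proposition}\label{pr-example}
Fix $\epsilon,\delta$ and let $d=\lceil n^{1/3}\rceil$, so that~\eqref{eq-rate} is $\tilde O(n^{-1/3})$. Use the parameter values of~\cite[Theorem~2]{tao} with target $\alpha=\tilde\Theta(n^{-1/3})$. There are a starting point and a loss, satisfying Assumptions~\ref{as-loss} and~\ref{as-gap} with absolute constants, for which the output has gradient norm $\tilde\Theta(n^{-1/4})$ with probability $1-o(1)$.
\end{proposition}

\section{Preliminaries}

\noindent{\bf Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms. As in the rates stated in~\cite{tao}, the positive numbers $G,M,\rho,U$ below are treated as constants. A tilde hides polylogarithmic factors. The parameter $\iota$ is a logarithmic factor and is always at least a large constant depending on $G,M,\rho,U$. The vectors $Z_0,Z_1,\dots$ are independent $\mathcal N(0,\mathbf I_d)$.

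\noindent{\bf Stochastic Optimization.}
The data are $n$ i.i.d.\ records from a distribution $\mathcal D$, and $F(x)=\EE_{z\sim\mathcal D}f(x;z)$ for $x\in\mathbb R^d$.

\begin{assumption}\label{as-loss}
Each $f(\cdot;z)$ is $G$-Lipschitz, with $M$-Lipschitz gradient and $\rho$-Lipschitz Hessian.
\end{assumption}

\begin{assumption}\label{as-gap}
$\sup F-\inf F\le U$.
\end{assumption}

\begin{definition}
A point $x$ is an $\alpha$-SOSP if $\|\nabla F(x)\|\le\alpha$ and $\lambda_{\min}(\nabla^2F(x))\ge-\sqrt{\rho\alpha}$.
\end{definition}

Like~\cite{tao}, we assume $\sqrt{\rho\alpha}\le M$, so $\alpha=O(1)$. Otherwise every point is an $O(\alpha)$-SOSP.

\noindent{\bf Differential Privacy.}
Let $\epsilon,\delta\in(0,1)$. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\PP[\mathcal A(D)\in S]\le e^\epsilon\PP[\mathcal A(D')\in S]+\delta$ for every event $S$ and all datasets $D,D'$ that differ in one record.

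\noindent{\bf Norm-Sub-Gaussian Vectors.}
A random vector $X$ is $\nSG(s)$ if $\EE X=0$ and $\PP[\|X\|\ge u]\le2e^{-u^2/(2s^2)}$ for all $u>0$. A centered vector of norm at most $s$ is $\nSG(s)$. Each $Z_t$ is $\nSG(\sqrt{2d})$, because $\EE e^{\|Z_t\|^2/(4d)}\le\sqrt2$ by Jensen's inequality.

\section{The Perturbed SGD Framework with a Single Round}\label{sec-framework}

\subsection{The Algorithm}

Let $g_t$ be the oracle's estimate of $\nabla F(x_t)$. We run Algorithm~1 of~\cite{tao} with its repetition parameter set to $Q=1$.

\begin{algo}[\PSGD]\label{alg-psgd}
Iterate $x_{t+1}=x_t-\eta g_t$ from $x_0$, with the following stopping rule.
\begin{enumerate}
\item If no round is open and $\|g_t\|\le3\chi$, open a \emph{round} with \emph{anchor} $x_t$.
\item The round \emph{succeeds}, and closes, at the first time $s\in(t,t+\Gamma]$ with $\|x_s-x_t\|\ge R$.
\item If there is no such time, the round \emph{fails}. Stop and return its anchor.
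\end{enumerate}
\end{algo}

We use the estimate that opens a round for its first step. The pseudocode of~\cite{tao} calls the oracle again at the same point, but a SPIDER update over a step of length zero changes nothing. A larger $Q$ has no effect until a round fails, and we will show that the anchor is by then already an SOSP.

\subsection{Main Results for the Framework}

Given $\alpha$, $\iota$ and $\eta\le1/M$, put $\gamma=\sqrt{\rho\alpha}$ and
\begin{equation}\label{eq-par}
\chi=\frac\alpha4,\quad R=\frac{\gamma}{\rho\iota^4},\quad \Gamma=\Big\lceil\frac{6\iota}{\eta\gamma}\Big\rceil,\quad \nu=\frac{R}{\eta\Gamma},\quad T=\Gamma+\Big\lceil\frac{6U}{\eta\nu^2}\Big\rceil .
\end{equation}
Then $\alpha/(7\iota^5)\le\nu\le\alpha/(6\iota^5)$. Write $\ell_t=\eta\|g_t\|$ for the length of step $t$. In the utility analysis we let the iteration continue after the algorithm stops, on an unlimited stream of records. We call the run \emph{accurate} if $\|g_t-\nabla F(x_t)\|\le\nu/4$ for all $t<T$.

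\begin{lemma}[Descent and Termination]\label{le-energy}
In an accurate run, for all $0\le k\le l\le T$,
\begin{equation}\label{eq-energy}
\sum_{k\le t<l}\ell_t^2\le4\eta\big(F(x_k)-F(x_l)\big)+\tfrac14(l-k)\eta^2\nu^2 .
\end{equation}
Moreover, $\sum_{t<T}\ell_t^2\le T\eta^2\nu^2$, and Algorithm~\ref{alg-psgd} stops within $T$ steps and returns a point with $\|\nabla F\|\le\alpha$.
\end{lemma}

The proof is in Appendix~\ref{app-energy}. Given accuracy, it remains only to exclude an output with strong negative curvature.

For completeness, we first record the guarantee for the generic oracle $g_t=\nabla F(x_t)+\zeta_t(x_t)+rZ_t$ with $r>0$. Here the random maps $\zeta_t$ are independent of each other and of the Gaussians, $\zeta_t(x)$ is $\nSG(\sigma)$, and $\zeta_t(x)-\zeta_t(y)$ is $\nSG(2M\|x-y\|)$. The last property holds for mini-batch gradients, and the proof of~\cite[Lemma~1]{tao} relies on it as well.

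\begin{theorem}[cf.\ {\cite[Theorem~1]{tao}}]\label{th-generic}
Let Assumptions~\ref{as-loss} and~\ref{as-gap} hold and let $\omega\in(0,1)$. Take $\iota=C\log(2+1/(r\omega))$ for a large constant $C$, $\alpha=\iota^7\sqrt{\sigma^2+r^2d}$ and $\eta=\gamma/(M^2\iota^4)$. With probability at least $1-\omega$, Algorithm~\ref{alg-psgd} with the generic oracle returns an $\alpha$-SOSP within $\tilde O(\alpha^{-5/2})$ steps.
\end{theorem}

The proof is in Appendix~\ref{app-generic}. This theorem is not used below.

\section{Error Rate for Finding SOSP in DP Stochastic Optimization}\label{sec-dp}

\subsection{The Gradient Oracle: \ADA}

We recall Algorithm~2 of~\cite{tao}. Records are read in order and never reused, and $\hat f_t$ is the average loss over the batch read at time $t$.

\begin{algo}[\ADA]\label{alg-spider}
Time $t$ is a \emph{refresh} if $t=0$ or $\sum_{k\le i<t}\ell_i^2\ge\kappa$, where $k$ is the previous refresh. At a refresh, read $b_1$ records and set $g_t=\nabla\hat f_t(x_t)+r_1Z_t$. At any other time, read $b_2$ records and make the \emph{update}
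\begin{equation}\label{eq-update}
g_t=g_{t-1}+\nabla\hat f_t(x_t)-\nabla\hat f_t(x_{t-1})+r_2\ell_{t-1}Z_t .
\end{equation}
Here $r_1=3G\sqrt{\ln(1.25/\delta)}/(b_1\epsilon)$ and $r_2=3M\sqrt{\ln(1.25/\delta)}/(b_2\epsilon)$. If too few records remain, the method halts at its current point.
\end{algo}

For a failure probability $\omega\in(0,1)$ and a large constant $C$, we use~\eqref{eq-par} with
\begin{equation}\label{eq-tune}
\begin{gathered}
\iota=C\log\frac{2nd}\omega,\qquad \tau=\frac{\sqrt{d\ln(1.25/\delta)}}{n\epsilon},\qquad \alpha=\iota^8\big(n^{-1/3}+\tau^{2/5}\big),\\
\eta=\frac1M,\quad \kappa=\frac\alpha\rho,\quad K=1+\frac{T\eta^2\nu^2}{\kappa},\quad b_1=\Big\lfloor\frac n{2K}\Big\rfloor,\quad b_2=\Big\lfloor\frac n{2T}\Big\rfloor .
\end{gathered}
\end{equation}
Up to constants and logarithms, the batch sizes follow the formulas $b_1=n\kappa/(2U\eta)$ and $b_2=n\eta\chi^2/(2U)$ of~\cite{tao}. The substantive changes are the values of $\eta$ and $\kappa$.

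\subsection{Error Rate Analysis}

Let $L=6\gamma/(\rho\iota^{3/2})$. Call a pair $(\hat f,Z)$ \emph{good at $x$} if
\[
\|\nabla^2\hat f(x)-\nabla^2F(x)\|+r_2\|Z\|\le\rho L .
\]
Batch Hessians occur only in the analysis. The algorithm never computes them.

\begin{lemma}[Oracle Accuracy]\label{le-acc}
The batch sizes are positive, and:
(a) the run is accurate with probability at least $1-T^2e^{-\iota}$;
(b) for any fixed $x$, a fresh batch of size $b_2$ and a fresh Gaussian are good at $x$ with probability at least $1-2e^{-\iota}$.
\end{lemma}

Write $\lambda(x)=-\lambda_{\min}(\nabla^2F(x))$, and let $v(x)$ be a corresponding unit eigenvector. When $\lambda(x)>0$, put $N(x)=\lceil\iota/(\eta\lambda(x))\rceil$. The next lemma is the core of the proof and involves no randomness.

\begin{lemma}[Deterministic Escape]\label{le-sep}
Let $\lambda(x)\ge\gamma/2$ and $N=N(x)$. Start two runs at $x$ with estimates satisfying $g_0-g_0'=\theta v(x)$. Let both make $N$ updates~\eqref{eq-update} with the same pairs $(\hat f_t,Z_t)$, all good at $x$. If $\sum_{t\le N}\ell_t\le L$ and $\sum_{t\le N}\ell_t'\le L$, then $|\theta|\le2^{2-\iota}L/\eta$.
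\end{lemma}

To apply it, we need a stretch without refreshes that begins with a Gaussian of non-negligible size. Let $r_0=\min\{r_1,r_2R/T\}$. Call time $k$ \emph{seeded} if the coefficient of $Z_k$ in $g_k$ is at least $r_0$. Say that the run \emph{stalls at $k$} if $k$ is seeded, $\lambda(x_k)\ge\gamma/2$, and, for $N=N(x_k)$, there is no refresh in $(k,k+N]$ and $\ell_k+\dots+\ell_{k+N}\le L$.

\begin{corollary}\label{co-stall}
For each $k$, the run stalls at $k$ with probability at most $2Te^{-\iota}+2^{2-\iota}L/(\eta r_0)$.
\end{corollary}

\begin{lemma}[A Bad Output Forces a Stall]\label{le-stall}
If an accurate run returns a point $x_t$ with $\lambda(x_t)>\gamma$, then it stalls at some $k<T$.
\end{lemma}

A union bound now gives the main result. All proofs for this section are in Appendix~\ref{app-dp}.

\begin{theorem}[cf.\ {\cite[Theorem~2]{tao}}]\label{th-main}
Let Assumptions~\ref{as-loss} and~\ref{as-gap} hold. With the parameters~\eqref{eq-tune}, \PSGD\ with the oracle \ADA\ is $(\epsilon,\delta)$-DP. With probability at least $1-\omega$, it stops within $\tilde O(\alpha^{-2})$ steps and returns an $\alpha$-SOSP of $F$, where
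\[
\alpha=\tilde O\Big(\frac1{n^{1/3}}+\Big(\frac{\sqrt d}{n\epsilon}\Big)^{2/5}\Big).
\]
\end{theorem}

\section{Extension to Distributed Learning}\label{sec-dist}

Now each of $m$ clients holds $n$ independent records from its own distribution $\mathcal D_j$, and $F=\frac1m\sum_j\EE_{z\sim\mathcal D_j}f(\cdot;z)$. In distributed \ADA~\cite[Algorithm~3]{tao}, each client runs Algorithm~\ref{alg-spider} along the common iterates, and the server steps with the average of the $m$ estimates. The protocol is \emph{inter-client record-level DP} (ICRL-DP) if each client's transcript is DP in that client's data when the other datasets are fixed.

Use~\eqref{eq-tune} with $\iota=C\log(2mnd/\omega)$ and $\alpha=\iota^8\big((mn)^{-1/3}+(\tau/\sqrt m)^{2/5}\big)$. The protocol is defined only when the batch sizes are at least one, which here requires $n=\tilde\Omega(\alpha^{-2})$. The corresponding implicit requirement in~\cite{tao} is the stronger $n=\tilde\Omega(\alpha^{-5/2})$.

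\begin{theorem}[cf.\ {\cite[Theorem~3]{tao}}]\label{th-dist}
Let Assumptions~\ref{as-loss} and~\ref{as-gap} hold and let $b_1,b_2\ge1$. The protocol is $(\epsilon,\delta)$-ICRL-DP, and with probability at least $1-\omega$ it returns an $\alpha$-SOSP with
\[
\alpha=\tilde O\Big(\frac1{(mn)^{1/3}}+\Big(\frac{\sqrt d}{\sqrt m\,n\epsilon}\Big)^{2/5}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app-dist}.

\section{Limitation Discussion}

Theorems~\ref{th-main} and~\ref{th-dist} keep the assumptions, privacy guarantees and rates of~\cite{tao}, but not its values of $\eta$ and $\kappa$. By Proposition~\ref{pr-example}, those values cannot give the stated rate in every regime. We make no claim about them in other regimes. We have not optimized the logarithms or tracked $G,M,\rho,U$, and we do not recover the better exponent that~\cite{lt} obtains with Hessian access.

\section{Conclusion}

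With drift threshold $\alpha/\rho$, the batch size needed for first-order accuracy also supplies second-order accuracy. The second-order guarantee for \PSGD\ then reduces to a descent inequality, a deterministic perturbation bound for the power method, and the bounded density of a one-dimensional Gaussian. It would be interesting to know whether the same argument gives the exponent $1/2$ for a tree-based estimator that uses only gradients.

\appendix

\section{Useful Facts}\label{app-facts}

\begin{lemma}[Gaussian Mechanism {\cite[Theorem~A.1]{dr}}]\label{le-gauss}
Let $\epsilon,\delta\in(0,1)$. Adding $\mathcal N(0,s^2\mathbf I_d)$ to a query of $\ell_2$-sensitivity $\Delta$ is $(\epsilon,\delta)$-DP if $s>\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$.
\end{lemma}

\begin{lemma}[Matrix Hoeffding {\cite[Theorem~1.3]{tropp}}]\label{le-matrix}
If $Y_1,\dots,Y_b$ are independent centered symmetric $d\times d$ matrices of norm at most $s$, then $\PP[\|\sum_iY_i\|\ge u]\le2d\,e^{-u^2/(8bs^2)}$.
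\end{lemma}

\begin{lemma}[Vector Azuma Inequality]\label{le-vector}
Let $X_1,X_2,\dots$ be a finite adapted sequence in which $X_i$ is $\nSG(s_i)$ given the past, with $s_i$ determined by the past. For fixed $V>0$ and $\iota$ above an absolute constant,
\[
\PP\Big[\sum\nolimits_is_i^2\le V\ \text{ and }\ \big\|\sum\nolimits_iX_i\big\|>\iota\sqrt V\Big]\le e^{-\iota}.
\]
\end{lemma}

\begin{proof}
We use the argument of Pinelis~\cite{pinelis}. Scale so that $V=1$, and replace $X_i$ and $s_i$ by $0$ from the first index with $s_1^2+\dots+s_i^2>1$ onward. The smooth function $\phi(y)=\cosh(2\|y\|)$ satisfies $\|\nabla^2\phi\|\le4\phi$ and $\phi(y+u)\le\phi(y)e^{2\|u\|}$. Conditionally on the past, Taylor's formula and the tail bound with $s_i\le1$ give
\[
\EE\phi(y+X_i)\le\phi(y)\big(1+2\EE[\|X_i\|^2e^{2\|X_i\|}]\big)\le\phi(y)e^{cs_i^2}
\]
for an absolute constant $c$. Thus $\phi(\sum_{i\le j}X_i)\exp(-c\sum_{i\le j}s_i^2)$ is a supermartingale, and $\EE\phi(\sum_iX_i)\le e^c$. Markov's inequality bounds the probability by $2e^{c-2\iota}\le e^{-\iota}$.
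\end{proof}

\section{Omitted Proofs in Section~\ref{sec-framework}}

\subsection{Proof of Lemma~\ref{le-energy}}\label{app-energy}

Let $e_t=g_t-\nabla F(x_t)$. By smoothness and $\eta\le1/M$,
\[
F(x_{t+1})-F(x_t)\le-\tfrac\eta2\|g_t\|^2+\eta\|e_t\|\|g_t\|\le-\tfrac\eta4\|g_t\|^2+\eta\|e_t\|^2 .
\]
Multiplying by $4\eta$ and summing gives~\eqref{eq-energy}. The bound on $\sum_{t<T}\ell_t^2$ follows because $4\eta U\le\frac23T\eta^2\nu^2$.

A step outside a round has $\ell_t>3\eta\chi\ge\eta\nu$. A successful round of $j\le\Gamma$ steps has $\sum\ell_t^2\ge R^2/j\ge j\eta^2\nu^2$ by Cauchy--Schwarz. If the algorithm has not stopped after $T$ steps, then for some $s\in(T-\Gamma,T]$ the first $s$ steps consist entirely of pieces of these two kinds. By~\eqref{eq-energy}, $s\eta^2\nu^2\le4\eta U+s\eta^2\nu^2/4$. Hence $s\le16U/(3\eta\nu^2)\le T-\Gamma$, a contradiction. Finally, every anchor has $\|\nabla F\|\le3\chi+\nu/4\le\alpha$. \qed

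\subsection{Proof of Theorem~\ref{th-generic}}\label{app-generic}

By Lemma~\ref{le-vector} with $V=2(\sigma^2+r^2d)$, the run is accurate except with probability $Te^{-\iota}$. Fix $t<T$ and condition on the history before $g_t$ is drawn. Suppose that $H=\nabla^2F(x_t)$ has least eigenvalue $-\lambda<-\gamma$, with unit eigenvector $v$. Let $S$ be the event that the next $\Gamma$ iterates stay within $R$ of $x_t$.

Form a second run by redrawing only the scalar $\langle v,Z_t\rangle$, and let $S'$ be the same event for that run. Given the shared randomness, $S$ and $S'$ are independent and equally likely. So Jensen's inequality gives the standard decoupling bound $\PP[S]^2\le\PP[S\cap S']$.

We have $x_{t+1}-x_{t+1}'=\theta v$ with $\theta\sim\mathcal N(0,2\eta^2r^2)$. Put $a=1+\eta\lambda$, $A=(\mathbf I-\eta H)/a$ and $N=\lceil\iota/(\eta\lambda)\rceil\le2\iota/(\eta\gamma)<\Gamma$. Then $\|A\|=1$, $Av=v$ and $a^N\ge2^\iota$. The normalized differences $u_j=(x_{t+1+j}-x'_{t+1+j})/(\theta a^j)$ satisfy
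\[
u_j-v=\sum_{i<j}A^{j-1-i}(p_i+X_i).
\]
Here $p_i$ is the Taylor remainder, of norm at most $\eta\rho R\|u_i\|$ on $S\cap S'$. The term $X_i$ comes from $\zeta_{t+1+i}$ and is conditionally $\nSG(2\eta M\|u_i\|)$.

For each $j\le N$, apply Lemma~\ref{le-vector} to the terms $A^{j-1-i}X_i$ with $V=16\eta^2M^2N\le32/\iota^3$. On $S\cap S'$, outside an event of probability $Ne^{-\iota}$, the bounds $\|u_i\|\le2$ for $i<j$ imply
\[
\|u_j-v\|\le2N\eta\rho R+\iota\sqrt V\le4\iota^{-3}+6\iota^{-1/2}\le\tfrac12 .
\]
By induction $\|u_N\|\ge\frac12$, which forces $2^{\iota-1}|\theta|\le2R$. Therefore $\PP[S]^2\le Te^{-\iota}+2^{2-\iota}R/(\eta r)$.

Finally, $R/\eta=M^2/\rho$ and $T=O(\iota^{14}\alpha^{-5/2})=O(r^{-5/2})$. A union bound over $t<T$ and Lemma~\ref{le-energy} complete the proof for large $C$. \qed

\section{Omitted Proofs in Section~\ref{sec-dp}}\label{app-dp}

\subsection{Proof of Lemma~\ref{le-acc}}

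We have $T=O(\iota^{10}/\alpha^2)$ and $K=O(1/\alpha)$. Both are at most $n/2$, since $\alpha\ge\iota^8n^{-1/3}$. Thus $b_1\ge n/(4K)$ and $b_2\ge n/(4T)$. Put
\[
\beta_1^2=\frac{4G^2}{b_1}+2dr_1^2=O\Big(\frac Kn+K^2\tau^2\Big),\qquad
\beta_2^2=\frac{4M^2}{b_2}+2dr_2^2=O\Big(\frac Tn+T^2\tau^2\Big).
\]
Since $1/n\le\alpha^3/\iota^{24}$ and $\tau^2\le\alpha^5/\iota^{40}$,
\begin{equation}\label{eq-budget}
\beta_1^2+\kappa\beta_2^2=O\Big(\frac{\iota^{10}}{n\alpha}+\frac{\iota^{20}\tau^2}{\alpha^3}\Big)=O\Big(\frac{\alpha^2}{\iota^{14}}\Big)\le\Big(\frac\nu{4\iota}\Big)^2 .
\end{equation}

(a) The error introduced at time $i$ consists of a Gaussian and one centered term per record. These terms have norm at most $2G/b_1$ at a refresh and $2M\ell_{i-1}/b_2$ at an update. The squared $\nSG$ parameters at time $i$ therefore sum to $\beta_1^2$ or to $\beta_2^2\ell_{i-1}^2$, respectively. If $k\le t$ is the latest refresh, then $g_t-\nabla F(x_t)$ is the sum of the errors introduced at times $k,\dots,t$. By the refresh rule, their squared parameters total at most $\beta_1^2+\kappa\beta_2^2$. Apply Lemma~\ref{le-vector} to the errors from times $k,\dots,t$ for each fixed pair $k\le t<T$, and use~\eqref{eq-budget}.

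(b) Because $\kappa=\alpha/\rho$, inequality~\eqref{eq-budget} also gives $\iota\beta_2\le\nu/(4\sqrt\kappa)\le\gamma/\iota^5\le\rho L/2$. By Lemma~\ref{le-matrix} with $s=2M/b_2$, the Hessian error exceeds $\iota\beta_2$ with probability at most $2de^{-\iota^2/8}\le e^{-\iota}$. By Lemma~\ref{le-vector}, $r_2\|Z\|$ exceeds $\iota\beta_2$ with probability at most $e^{-\iota}$. \qed

\subsection{Proof of Lemma~\ref{le-sep}}

Write $H=\nabla^2F(x)$, $\lambda=\lambda(x)$, $v=v(x)$ and $a=1+\eta\lambda$. Since $\eta\|H\|\le1$, we have $\|\mathbf I-\eta H\|=a$ and $a^N\ge2^{\eta\lambda N}\ge2^\iota$. At position $y$, an update maps the estimate $g$ to $(\mathbf I-\eta H)g+P(y,g)$, where
\[
P(y,g)=\nabla\hat f(y-\eta g)-\nabla\hat f(y)+\eta Hg+\eta r_2\|g\|Z .
\]
So $h_t=g_t-g_t'$ satisfies $h_{t+1}=(\mathbf I-\eta H)h_t+p_t$, with $p_t=P(x_t,g_t)-P(x_t',g_t')$.

Move $(y,g)$ along the segment between these two arguments. Then $y-\eta g$ lies between $x_{t+1}$ and $x_{t+1}'$, hence within $L$ of $x$. The derivative of $P$ in $y$ is $\nabla^2\hat f(y-\eta g)-\nabla^2\hat f(y)$, which has norm at most $\rho(\ell_t+\ell_t')$. Its rate of change in $g$ is at most $\eta\|H-\nabla^2\hat f(y-\eta g)\|+\eta r_2\|Z\|\le2\eta\rho L$, because the pair is good. Thus
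\[
\|p_t\|\le2\eta\rho L\|h_t\|+\rho(\ell_t+\ell_t')\|x_t-x_t'\| .
\]

Let $\mu=\max_{t\le N}a^{-t}\|h_t\|$. Then $\|x_t-x_t'\|\le\eta\sum_{i<t}\mu a^i\le\mu a^t/\lambda$. Unrolling the recursion gives, for every $t\le N$,
\[
\|a^{-t}h_t-\theta v\|\le\sum_{i<N}a^{-i}\|p_i\|\le2\mu\rho L\Big(\eta N+\frac1\lambda\Big)\le\frac{24(\iota+2)}{\iota^{3/2}}\,\mu\le\frac\mu3 ,
\]
where we used $\eta N\le(\iota+1)/\lambda$ and $\lambda\ge\gamma/2$. Taking $t$ to be the maximizer yields $\mu\le\frac32|\theta|$. Taking $t=N$ then yields $\|h_N\|\ge a^N|\theta|/2\ge2^{\iota-1}|\theta|$. On the other hand, $\|h_N\|\le(\ell_N+\ell_N')/\eta\le2L/\eta$. \qed

\subsection{Proof of Corollary~\ref{co-stall}}

Condition on the history before $g_k$ is drawn. It determines $x_k$ and the coefficient $s$ of $Z_k$. We may assume $s\ge r_0$ and $\lambda(x_k)\ge\gamma/2$, so $N=N(x_k)\le T$. Take the $N$ blocks of $b_2$ records that follow the batch of time $k$, and pair them with $Z_{k+1},\dots,Z_{k+N}$. In a stall, these are the pairs that the run uses. By Lemma~\ref{le-acc}(b), they are all good at $x_k$ except with probability $2Te^{-\iota}$.

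Fix such pairs, the batch of time $k$, and the component of $Z_k$ orthogonal to $v(x_k)$. The remaining variable $s\langle v(x_k),Z_k\rangle$ is still $\mathcal N(0,s^2)$, so its density is at most $1/r_0$. By Lemma~\ref{le-sep}, the values for which the run stalls lie in an interval of length $2^{2-\iota}L/\eta$. \qed

\subsection{Proof of Lemma~\ref{le-stall}}

Let $\Lambda=\lambda(x_t)\in(\gamma,M]$. By Lemma~\ref{le-energy}, $t+\Gamma\le T$ and $\|\nabla F(x_t)\|\le\alpha$. The failed round stays within $R$ of $x_t$, and $R\le\gamma/\rho=\alpha/\gamma$. Taylor's formula therefore gives
\[
F(x_t)-F(x_{t+\Gamma})\le\alpha R+\tfrac12(\Lambda+\rho R)R^2\le2\alpha R\Lambda/\gamma .
\]
By~\eqref{eq-energy}, together with $\Gamma\eta^2\nu^2=\eta\nu R$ and $\eta\Lambda\le1$,
\[
E:=\sum_{t\le i<t+\Gamma}\ell_i^2\le\frac{9\eta\Lambda\alpha R}{\gamma}\le\frac{9\alpha}{\rho\iota^4}<\kappa .
\]
Hence the times $t,\dots,t+\Gamma-1$ include at most one refresh.

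Put $W=\lceil2\iota/(\eta\Lambda)\rceil+1\le3\iota/(\eta\Lambda)\le\Gamma/2$. The round contains two disjoint blocks of $W$ consecutive times, so one of them, say $j,\dots,j+W-1$, has no refresh. By Cauchy--Schwarz,
\[
\ell_j+\dots+\ell_{j+W-1}\le\sqrt{WE}\le\sqrt{27\iota\alpha R/\gamma}=\frac{\sqrt{27}\,\gamma}{\rho\iota^{3/2}}\le L-R .
\]

Let $k\le j$ be the latest seeded time. It exists because every refresh, including time $0$, is seeded. Each $i\in(k,j]$ is an update with $\ell_{i-1}<R/T$, so $\ell_k+\dots+\ell_{j-1}\le R$. It follows that $\|x_k-x_t\|\le2R$ and $\lambda(x_k)\ge\Lambda-2\rho R\ge\Lambda/2$. Hence $k+N(x_k)\le j+W-1$, and the run stalls at $k$. \qed

\subsection{Proof of Theorem~\ref{th-main}}

\textbf{Privacy.} Let two datasets differ in record $i$. The earlier estimates determine the next query point, the next noise scale, and whether the next batch contains record $i$. Before that batch, the estimates have the same law under both datasets. Given them, the estimate that uses record $i$ has sensitivity at most $2G/b_1$ or $2M\ell_{t-1}/b_2$. It is $(\epsilon,\delta)$-DP by Lemma~\ref{le-gauss}, and trivially so if the sensitivity is zero. Everything afterwards is post-processing that uses only other records. Averaging over the common prefix shows that the whole transcript is $(\epsilon,\delta)$-DP.

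\textbf{Utility.} We have $T\le n$ and $1/r_1,1/r_2=O(n)$, so $L/(\eta r_0)=O(\iota^3n^2)$. By Lemma~\ref{le-acc}(a) and Corollary~\ref{co-stall}, the run is accurate and has no stall before time $T$, except with probability $O(\iota^3n^32^{-\iota})\le\omega$. On this event, Lemmas~\ref{le-energy} and~\ref{le-stall} show that it returns an $\alpha$-SOSP within $T$ steps. By Lemma~\ref{le-energy}, these steps include at most $1+T\eta^2\nu^2/\kappa=K$ refreshes. They read at most $Kb_1+Tb_2\le n$ records, so the data do not run out. \qed

\section{Omitted Proofs in Section~\ref{sec-dist}}\label{app-dist}

\begin{proof}[Proof of Theorem~\ref{th-dist}]
Each record is used in one noisy query, so the privacy argument above applies to the joint transcript of all clients.

The averaged estimate obeys Algorithm~\ref{alg-spider} with pooled batches of size $mb_1$ or $mb_2$, and with noise coefficients $r_1/\sqrt m$ and $r_2/\sqrt m$. The records in a pooled batch are independent, and $\EE\hat f_t=F$. These are the only distributional properties used in Appendix~\ref{app-dp}, once each record is centered at its own client's mean. Both $\beta_1^2$ and $\beta_2^2$ are divided by $m$, so~\eqref{eq-budget} holds for the new $\alpha$. The remaining steps are unchanged, and the failure probability is $O(\iota^3\sqrt m\,n^32^{-\iota})\le\omega$.
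\end{proof}

\section{Proof of Proposition~\ref{pr-example}}\label{app-example}

In this regime the values in~\cite{tao} are $\kappa=\Theta(n^{-1/2})$, $\chi=\tilde\Theta(n^{-1/3})$, $\Gamma=\tilde\Theta(n^{1/3})$, $b_1=\tilde\Theta(n^{2/3})$, $b_2=\tilde\Theta(n^{1/6})$ and $\eta,R=\tilde\Theta(n^{-1/6})$. Thus $r_1\sqrt d=\tilde\Theta(n^{-1/2})$ and $r_2\sqrt d=\tilde\Theta(1)$. Let $f(x;z)=q(\|x\|^2)$, where $q$ is a fixed smooth nondecreasing function that equals $s/2$ for $s\le1$ and is constant for $s\ge2$. Start at a point with $\|x_0\|^2=\kappa/\eta=\tilde\Theta(n^{-1/3})$.

First consider the run on $\|x\|^2/2$ with no refresh after time $0$:
\[
g_0=x_0+r_1Z_0,\qquad g_{t+1}=(1-\eta)g_t+\eta r_2\|g_t\|Z_{t+1}.
\]
With probability $1-o(1)$, for all $t\le n$ we have $\|Z_t\|^2\le2d$, and the component of $Z_{t+1}$ along $g_t$ is $O(\log n)$. Then $\|g_{t+1}\|/\|g_t\|=1-\eta\pm\tilde O(n^{-1/3})$ for $t<n$. It follows that $\sum_{t<n}\ell_t^2=(\frac12+o(1))\kappa$ and $\sum_{t<n}\ell_t=O(\|x_0\|)$. The iterates stay in the unit ball and trigger no refresh, so this is the actual run.

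The first round opens at a time $t^*\le t_0:=\lceil\eta^{-1}\ln n\rceil$. Its path has length $O(\chi)<R$, so it fails. The same holds for polylogarithmically many repetitions from the saved state. Only $o(n)$ records have been read, and the output satisfies
\[
\nabla F(x_{t^*})=g_{t^*}-r_1Z_0-r_2\sum_{t<t^*}\ell_tZ_{t+1}.
\]
The first two terms are $\tilde O(n^{-1/3})$.

For the third, put $\bar\ell_t=\eta(1-\eta)^t\|x_0\|$. For $t\le t_0$ we have $\ell_t=(1\pm\tilde O(n^{-1/6}))\bar\ell_t$, so
\[
\sum_{t<t_0}\big(\ell_t\mathbf 1_{t<t^*}-\bar\ell_t\big)^2=\tilde O\big(n^{-1/3}\kappa+\eta\chi^2\big)=\tilde O(n^{-5/6}).
\]
By Lemma~\ref{le-vector}, with probability $1-o(1)$ the vector $r_2\sum_{t<t^*}\ell_tZ_{t+1}$ is within $\tilde O(n^{-5/12})$ of the isotropic Gaussian $r_2\sum_{t<t_0}\bar\ell_tZ_{t+1}$. With probability $1-o(1)$, the latter has norm $\Theta(r_2\sqrt{d\kappa})=\tilde\Theta(n^{-1/4})$. \qed

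\end{document}
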